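\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{abstraction}{Abstraction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bI}{\boldsymbol{I}}
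\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bhtheta}{\widehat{\boldsymbol{\theta}}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\br}{\overline{r}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\stepa}[1]{\overset{\mathrm{(a)}}{#1}}
\newcommand{\stepb}[1]{\overset{\mathrm{(b)}}{#1}}

\title{A Short Proof for Joint Value Estimation and Bidding\\ in Repeated First-Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider repeated first-price auctions in which the value of an impression is a treatment
effect, linear in $d$ features, and only one of its two potential outcomes is observed. Wen, Han
and Zhou showed that regret $\tO(\sqrt{\Delta dT})$ is achievable over $T$ rounds, where $\Delta$
is the cumulative squared error of an oracle for the distribution of the highest other bid (HOB).
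Using a different algorithm, we give a short and elementary proof of the stronger bound
$O(\sqrt{(d\log T+\Delta)T})$. The bidder flips a biased coin between two bids and uses the coin
as an instrument for the treatment. The analysis consists of a moment calculation, a rank-one
matrix identity and the AM--GM inequality. The same proof covers binary HOB feedback, where for
i.i.d.\ HOBs it improves the regret from $\tO(d^{1/3}T^{2/3})$ to $\tO(\sqrt{dT}+T^{2/3})$.
\end{abstract}

\section{Introduction}

Display advertisements are now mostly sold in first-price auctions (FPAs), where a bidder has to
learn both what an impression is worth and how the highest other bid (HOB) is distributed. A
customer may buy without seeing the advertisement, so the worth of an impression is the outcome
after winning minus the outcome after losing \cite{WNC24}. Wen, Han and Zhou \cite{WHZ25} named
the resulting problem \emph{joint value estimation and bidding} (JVEB). Their main theorem
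\cite[Theorem~2.5]{WHZ25} turns an HOB estimator with cumulative squared error $\Delta$ into a
bidding policy with regret $\tO(\sqrt{\Delta dT})$, without any overlap condition.

Their proof combines inverse propensity weighting (IPW) with upper confidence bounds (UCBs) for
the value. This route meets three obstacles.
\begin{itemize}
\item The propensity score is estimated and can be near $0$ or $1$. This is handled by truncating
both the estimator and the bid, and by requiring a Bernstein-type guarantee from the HOB oracle.
\item The confidence width must offset the IPW variance at both extremes. This is handled by two
UCBs and a selection routine, whose analysis uses a bound on the HOB density.
\item The confidence bound needs conditionally independent samples. These are supplied by a master
algorithm with logarithmically many elimination stages, following \cite{Aue02}.
\end{itemize}
Altogether the argument takes seven lemmas and several auxiliary results. Binary feedback
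requires a second algorithm and further lemmas.

We take a route on which these obstacles do not arise. The bidder randomizes between two bids and
correlates the outcome with her own coin, whose bias she knows exactly. She never divides by an
estimated probability and never forms a confidence interval for the value. Our contributions are
the following.
\begin{itemize}
\item \textbf{A short proof:} We prove the main theorem of \cite{WHZ25} from three lemmas of a few
lines each and a telescoping sum. The proof uses no concentration inequality and no result from
the bandit literature.
\item \textbf{One algorithm for both feedback types:} The same theorem contains the
binary-feedback bound \cite[Theorem~2.9]{WHZ25}.
\item \textbf{Stronger guarantees:} The product $\Delta d$ becomes the sum $\Delta+d$. The HOB
need not have a density, and its estimated CDF need not be monotone or satisfy a Bernstein-type
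bound.
\end{itemize}

\subsection{Related Work}

\paragraph{Bidding with unknown values.}
Values that are revealed upon winning were studied in \cite{WPR16,FPS18}. The model and the
theorem that we reprove are due to \cite{WHZ25}. Two recent papers extend that work, to
second-price auctions \cite{WHH26} and to budget and return-on-spend constraints \cite{HWY26}.
Both allow additive error bounds for the HOB estimator, and our Abstraction~\ref{abs:band} has the
same form as that of \cite{HWY26}. The analysis in \cite{WHH26} also admits some HOB distributions
with atoms, but it keeps the IPW estimator, the two UCBs and the master algorithm. We are not
aware of an earlier proof of the $\tO(\sqrt{\Delta dT})$ bound that avoids these devices.

\paragraph{Inverse gap weighting.}
Playing an action with probability inversely proportional to its estimated gap is an idea of Abe
and Long \cite{AL99}. Foster and Rakhlin \cite{FR20} used it to reduce contextual bandits to online
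regression, and our proof follows their outline. Versions for large action sets with linear
structure appear in \cite{FGMZ20,ZFLM22}. Our choice of the second bid is essentially the
reweighted spanner of \cite{ZFLM22} in dimension one. Randomizing between a greedy action and a
single informative one also occurs in information-directed sampling, including under an unknown
additive bias \cite{KK21}.

\paragraph{Causal inference and regression.}
Randomized bids were advocated as instruments in \cite{LW22}. Centering a randomized action to
cancel an arbitrary baseline is the basic device of semiparametric bandits \cite{GTKM17,KWS18}.
The closest work in method is \cite{CKA23}, which combines such centering with inverse gap
weighting, with a regret bound that grows as the square root of the number of actions. The
potential that we use for least squares is classical \cite{LW82,AW01}, as is the adaptive tuning
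\cite{ACG02}. What we add is the observation that JVEB is a semiparametric bandit with a
\emph{scalar} action feature, the winning probability, together with an analysis in which errors
in this feature cost only an additive term.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\|\bx\|_{\bA}^2=\bx^\top\bA\bx$, and assume $T\ge2$. Constants
in $O(\cdot)$ are absolute, and $\tO(\cdot)$ also hides logarithmic factors. The $\sigma$-field
$\Fcal_t$ contains everything known to the bidder just before she randomizes in round $t$. The
conditional mean and variance given $\Fcal_t$ are $\E_t$ and $\Var_t$.

\subsection{Organization}
Section~\ref{sec:form} gives the model and the results. Section~\ref{sec:alg} presents the
algorithm and derives the regret bound from three lemmas, which are proved in
Appendix~\ref{app:proofs}. Section~\ref{sec:binary} treats binary feedback, and
Section~\ref{sec:concl} concludes.

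\section{Problem Formulation and Main Results}\label{sec:form}

This section recalls the setting of \cite{WHZ25} and states our bounds. Table~\ref{tab} compares
them with the earlier ones.

\begin{table}[ht]
\centering
\caption{Regret upper bounds, omitting logarithmic factors and the burn-in period.}\label{tab}
\medskip
\begin{tabular}{llcc}
\toprule
Feedback & HOB model & \cite{WHZ25} & This paper\\
\midrule
Full-information & black-box oracle & $\sqrt{\Delta dT}$ & $\sqrt{(\Delta+d)T}$\\
Full-information & linear & $d\sqrt{T}$ & $\sqrt{dT}$\\
Binary & black-box oracle & $\sqrt{\Delta dT}+\xi T$ & $\sqrt{(\Delta+d)T}+\xi T$\\
Binary & i.i.d. & $d^{1/3}T^{2/3}$ & $\sqrt{dT}+T^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{JVEB Formulation}

Fix an arbitrary sequence of contexts $\bx_1,\dots,\bx_T\in\R^d$ with $\|\bx_t\|_2\le1$. All
probabilities are conditional on this sequence. In round $t$ the bidder sees $\bx_t$ and bids
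$b_t\in[0,1]$ against an HOB $M_t\in[0,1]$ with CDF $G_t$. There are two potential outcomes
$v_{t,1},v_{t,0}\in[0,1]$. If $b_t\ge M_t$, she pays $b_t$ and receives $v_{t,1}$. Otherwise she
pays nothing and receives $v_{t,0}$. The observed outcome is therefore
\[
y_t=v_{t,0}+\indic[b_t\ge M_t]\,(v_{t,1}-v_{t,0})\in[0,1].
\]
She also observes $M_t$ under \emph{full-information} feedback, and $\indic[b_t\ge M_t]$ under
\emph{binary} feedback. We keep the first three assumptions of \cite{WHZ25}.

\begin{assumption}[Linear model]\label{as:lin}
For some unknown $\btheta_*$ with $\|\btheta_*\|_2\le1$, the mean treatment effect
$\mu_t:=\E[v_{t,1}-v_{t,0}]$ equals $\btheta_*^\top\bx_t$.
\end{assumption}

\begin{assumption}[Unconfoundedness]\label{as:unc}
The difference $v_{t,1}-v_{t,0}$ is independent of $M_t$.
\end{assumption}

\begin{assumption}[Independence over time]\label{as:ind}
The triples $(v_{t,1},v_{t,0},M_t)$, $t\in[T]$, are independent.
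\end{assumption}

Their fourth assumption, that $G_t$ is $L$-Lipschitz, will not be needed. The expected payoff of a
bid $b$ and the regret of a policy $\pi$ are
\[
\br_t(b)=G_t(b)(\mu_t-b)+\E[v_{t,0}],\qquad
R(\pi)=\sum_{t=1}^T\Big(\sup_{b\in[0,1]}\br_t(b)-\E[\br_t(b_t)]\Big).
\]
Since $|\mu_t|\le1$, a single round costs at most $2$. Our bounds hold for every instance, and
hence for the worst case over instances.

\subsection{HOB Modeling and Estimation}

As in \cite{WHZ25}, the estimation of $G_t$ is left to an oracle. Fix an integer $K\ge1$ and the
grid $\Bcal=\{0,1/K,\dots,1\}$.

\begin{abstraction}[Confidence band]\label{abs:band}
In each round the oracle supplies $\Fcal_t$-measurable functions $\hG_t,\eps_t:\Bcal\to[0,1]$.
Round $t$ is called \emph{valid} if
\[
|\hG_t(b)-G_t(b)|\le\eps_t(b)\qquad\text{for all }b\in\Bcal.
\]
With probability at least $1-1/T$, all rounds are valid.
\end{abstraction}

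The two oracles of \cite{WHZ25} promise more. With probability at least $1-T^{-2}$, their CDF
estimates satisfy
\begin{equation}\label{eq:whz}
|\hG_t(b)-G_t(b)|\le\delta_t(b)\sqrt{G_t(b)(1-G_t(b))}+\delta_t(b)^2+\xi
\qquad\text{for all $t$ and $b$},
\end{equation}
where $\delta_t(\cdot)\ge0$ and $\xi\ge0$ are known at time $t$. In \emph{Oracle~I}, for
full-information feedback, $\delta_t(b)=\delta_t$ does not depend on $b$, and $\xi=0$. In
\emph{Oracle~II}, for binary feedback, $\delta_t(b)=\delta_t(b;b^{t-1})$ may depend on $b$ and on
the earlier bids. Both implement Abstraction~\ref{abs:band} with
\begin{equation}\label{eq:reduce}
\eps_t(b)=\min\{1,\;2\delta_t(b)+\xi\},
\end{equation}
because the error never exceeds $1$, and $\delta/2+\delta^2\le2\delta$ for $\delta\in[0,1]$.

\subsection{Main Results}

All of our guarantees come from the following theorem, which applies to either feedback type.

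\begin{theorem}[General upper bound]\label{thm:main}
Under Assumptions \ref{as:lin}--\ref{as:ind} and Abstraction~\ref{abs:band}, the policy $\pi$ in
Algorithm~\ref{alg} satisfies
\[
R(\pi)\le31\,\E\Bigg[\sqrt{T\Big(1+d\log(1+T)+\sum_{t=1}^T\eps_t(b_t)^2\Big)}\,\Bigg]+\frac TK+2 .
\]
\end{theorem}

\subsubsection{Full-information HOB Feedback}

Take $K=\lceil\sqrt T\rceil$. For Oracle~I, the choice \eqref{eq:reduce} gives
$\eps_t(b_t)^2\le4\delta_t^2$, so Theorem~\ref{thm:main} reads as follows.

\begin{corollary}[Upper bound I]\label{cor:full}
Under Assumptions \ref{as:lin}--\ref{as:ind}, given Oracle~I, Algorithm~\ref{alg} achieves
\[
R(\pi)=O\Big(\sqrt{(d\log T+\Delta)\,T}\Big),\qquad\text{where }\Delta=1+\sum_{t=1}^T\delta_t^2 .
\]
\end{corollary}

Since $d,\Delta\ge1$, this is $O(\sqrt{\Delta dT\log T})$, which proves
\cite[Theorem~2.5]{WHZ25}. As in that theorem, the algorithm learns $\delta_t$ only at time $t$
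and does not know $\Delta$ in advance.

\paragraph{Linear HOBs.}
Suppose $M_t$ is $\varphi_*^\top\bx_t$ plus i.i.d.\ noise, where $\|\varphi_*\|_2\le1$ and the
noise satisfies \cite[Assumption~2.6]{WHZ25}. Then Oracle~I can be implemented with
$\Delta=\tO(d)$ \cite[Lemma~2.7]{WHZ25}. With that implementation, Corollary~\ref{cor:full} gives
regret $\tO(\sqrt{dT})$ in place of $\tO(d\sqrt T)$.

\subsubsection{Binary HOB Feedback}

\begin{corollary}[Upper bound II]\label{cor:bin}
Suppose Oracle~II is available in all rounds $t\ge T_0$. Under Assumptions
\ref{as:lin}--\ref{as:ind}, there is a policy with
\[
R(\pi)=O\Big(T_0+\sqrt{(d\log T+\Delta)\,T}+\xi T\Big),\qquad
\text{where }\Delta=1+\sup_{b^T}\sum_{t=1}^T\delta_t(b_t;b^{t-1})^2 .
\]
\end{corollary}

This implies \cite[Theorem~2.9]{WHZ25}, without the condition there that $\|\delta_t\|_\infty$ be
small.

\begin{corollary}[Upper bound III]\label{cor:iid}
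Suppose the feedback is binary and $G_t\equiv G$ for an unknown $G$. Under Assumptions
\ref{as:lin}--\ref{as:ind}, there is a policy with
\[
R(\pi)=O\Big(\sqrt{dT\log T}+T^{2/3}\log T\Big).
\]
\end{corollary}

As $R(\pi)\le2T$ and $\min\{\sqrt{dT},T\}\le d^{1/3}T^{2/3}$, this implies the bound
$\tO(d^{1/3}T^{2/3})$ of \cite[Theorem~2.10]{WHZ25}. Up to logarithms, its two terms match the
lower bounds $\Omega(\sqrt{dT})$ for $T\ge d^2$ \cite[Theorem~2.8]{WHZ25} and $\Omega(T^{2/3})$
\cite{BGM23}. A comment in \cite{WHZ25} suggests a lower bound $\Omega(d^{1/3}T^{2/3})$, obtained
by splitting the horizon into $d$ subproblems. Corollary~\ref{cor:iid} rules this out for i.i.d.\
HOBs, where the subproblems would all share one $G$.

\section{Algorithm and Analysis}\label{sec:alg}

In each round, Algorithm~\ref{alg} picks a \emph{leader} $a_t$, the bid that looks best, and a
\emph{challenger} $c_t$. A good challenger looks almost as profitable as the leader but has a very
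different chance of winning. A fresh coin $J_t$ decides between the two.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Bidding with a leader and a challenger}\label{alg}
\textbf{Input:} horizon $T$, grid $\Bcal$, HOB oracle.\;
\textbf{Initialize:} $\bA_1=\bI$, $\bhtheta_1=\boldsymbol 0$, $S_1=1$.\;
\For{$t=1$ \KwTo $T$}{
Receive $\bx_t$ and $(\hG_t,\eps_t)$. Set $\eta_t=\sqrt{S_t/T}$.\;
Let $u_t(b)=\hG_t(b)(\bhtheta_t^\top\bx_t-b)+2\eps_t(b)$, and pick
$a_t\in\argmax_{b\in\Bcal}u_t(b)$.\;
For $b\in\Bcal$, let
\[
D_t(b)=u_t(a_t)-u_t(b),\qquad h_t(b)=\hG_t(b)-\hG_t(a_t),\qquad
q_t(b)=\frac{\eta_t}{2\eta_t+D_t(b)}.
\]
Pick $c_t\in\argmax_{b\in\Bcal}q_t(b)h_t(b)^2$, and set $p_t=q_t(c_t)$.\;
Draw $J_t\sim\mathrm{Bern}(p_t)$. Bid $b_t=c_t$ if $J_t=1$, and $b_t=a_t$ otherwise.
Observe $y_t$.\;
Set $w_t=p_t(1-p_t)\,h_t(c_t)^2$ and $z_t=(J_t-p_t)\,h_t(c_t)\,y_t$.\;
Update $\bA_{t+1}=\bA_t+w_t\bx_t\bx_t^\top$ and
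$\bhtheta_{t+1}=\bA_{t+1}^{-1}\sum_{s\le t}z_s\bx_s$.\;
Update $S_{t+1}=1+\log\det\bA_{t+1}+\sum_{s\le t}\eps_s(b_s)^2$.\;
}
\end{algorithm}

Note that $0<p_t\le\frac12$ and $0\le w_t\le\frac14$, and that both are $\Fcal_t$-measurable. Put
$\kappa_t=\bx_t^\top\bA_t^{-1}\bx_t\in[0,1]$. Since $\det\bA_{t+1}=(1+w_t\kappa_t)\det\bA_t$,
\begin{equation}\label{eq:incr}
S_{t+1}-S_t=\log(1+w_t\kappa_t)+\eps_t(b_t)^2\in[0,2].
\end{equation}
The analysis is organized around the weighted squared error $w_te_t^2$, where
\[
e_t=\bhtheta_t^\top\bx_t-\mu_t .
\]
We show that these errors have a small sum, and that they control the regret.

\subsection{The Coin as an Instrument}

The triple of round $t$ is independent of $(\Fcal_t,J_t)$ by Assumption~\ref{as:ind}. Hence
Assumption~\ref{as:unc} gives
\begin{equation}\label{eq:mean}
\E[y_t\mid\Fcal_t,J_t]=\E[v_{t,0}]+G_t(b_t)\,\mu_t .
\end{equation}
Multiplying by the centered coin $J_t-p_t$ removes the baseline $\E[v_{t,0}]$ in expectation. As a
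result, $z_t$ is a noisy observation of $w_t\mu_t$, with a bias caused only by the oracle.

\begin{lemma}[Bias and variance]\label{lem:moments}
Let $n_t=z_t-w_t\mu_t$. In a valid round,
\[
(\E_t[n_t])^2\le w_t\,\E_t[\eps_t(b_t)^2]\qquad\text{and}\qquad\E_t[n_t^2]\le2w_t .
\]
\end{lemma}

\begin{remark}
Assumption~\ref{as:unc} lets the baseline $v_{t,0}$ depend on $M_t$, and then IPW can be biased
even when $G_t$ is known. If $v_{t,1}=v_{t,0}=M_t$ is uniform on $[0,1]$, then $\mu_t=0$, while
the IPW estimator at a bid $b\in(0,1)$ has mean
$\E[M_t\mid M_t\le b]-\E[M_t\mid M_t>b]=-\frac12$. Thus \cite[Lemma~3.1]{WHZ25} implicitly uses
more, such as independence of the pair $(v_{t,1},v_{t,0})$ from $M_t$. Identity \eqref{eq:mean}
needs only the assumption as stated.
\end{remark}

\subsection{Value Estimation}

We do not need $\bhtheta_t$ to be accurate in any particular round. It is enough that a large
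weighted error forces a drop in the potential
\[
\Phi_t=\|\bhtheta_t-\btheta_*\|_{\bA_t}^2 .
\]

\begin{lemma}[Potential drop]\label{lem:potential}
In a valid round,
\[
w_te_t^2\le\E_t\Big[\tfrac52(\Phi_t-\Phi_{t+1})+5(S_{t+1}-S_t)\Big].
\]
\end{lemma}

This is a statement about one step given the past, so the adaptivity of the bids plays no role.
That is why no master algorithm is needed.

\subsection{From Estimation to Bidding}

An error $e_t$ in the value distorts the comparison between a bid $b$ and the leader by
$h_t(b)e_t$. The challenger is chosen so that, for all bids at once, this distortion is covered by
the gap $D_t(b)$, the exploration level $\eta_t$ and the weighted error.

\begin{lemma}[Regret of one round]\label{lem:decision}
In a valid round, for every $b\in\Bcal$,
\[
\br_t(b)-\E_t[\br_t(b_t)]\le6\eta_t+\frac{w_te_t^2}{\eta_t}+4\,\E_t[\eps_t(b_t)] .
\]
\end{lemma}

The same weight $w_t$ appears in Lemmas \ref{lem:potential} and \ref{lem:decision}. A round that
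reveals little about the value is one in which an error in the value costs little, so no overlap
condition is needed.

\subsection{Regret Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $b\in[0,1]$, let $b'\in\Bcal$ be $b$ rounded up if $b\le\mu_t$, and rounded down otherwise.
As $G_t$ is nondecreasing,
\[
G_t(b')(\mu_t-b')\ge G_t(b')(\mu_t-b)-\tfrac1K\ge G_t(b)(\mu_t-b)-\tfrac1K .
\]
So restricting the benchmark to $\Bcal$ costs at most $T/K$ in total. Next, AM--GM and
\eqref{eq:incr} give $4\eps_t(b_t)\le4\eta_t+(S_{t+1}-S_t)/\eta_t$. Combining this with Lemmas
\ref{lem:potential} and \ref{lem:decision}, we get in every valid round
\begin{equation}\label{eq:round}
\max_{b\in\Bcal}\br_t(b)-\E_t[\br_t(b_t)]
\le\E_t\Big[10\eta_t+\frac52\cdot\frac{\Phi_t-\Phi_{t+1}}{\eta_t}
+6\cdot\frac{S_{t+1}-S_t}{\eta_t}\Big].
\end{equation}

Let $\tau$ be the number of rounds before the first invalid one, with $\tau=T$ if there is none.
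The sequence $\eta_t$ is nondecreasing, so on every trajectory
\[
\sum_{t\le\tau}\eta_t\le\sqrt{TS_{T+1}},\qquad
\sum_{t\le\tau}\frac{\Phi_t-\Phi_{t+1}}{\eta_t}\stepa{\le}\sqrt T,\qquad
\sum_{t\le\tau}\frac{S_{t+1}-S_t}{\eta_t}\stepb{\le}3\sqrt{TS_{T+1}} .
\]
In (a), each term is at most $\Phi_t/\eta_t-\Phi_{t+1}/\eta_{t+1}$, and
$\Phi_1/\eta_1=\|\btheta_*\|_2^2\sqrt T$. In (b), each term is at most
$3\sqrt T(\sqrt{S_{t+1}}-\sqrt{S_t})$, because $S_{t+1}\le S_t+2\le4S_t$.

Since $\{t\le\tau\}\in\Fcal_t$, we may multiply \eqref{eq:round} by $\indic[t\le\tau]$, take
expectations and sum over $t$. The rounds $t\le\tau$ thus contribute at most
$(10+\frac52+18)\,\E[\sqrt{TS_{T+1}}]$. The remaining rounds contribute at most
$2T\,\mathbb P(\tau<T)\le2$. Finally, $\bA_{T+1}\preceq(1+T)\bI$, so
$S_{T+1}\le1+d\log(1+T)+\sum_{t}\eps_t(b_t)^2$.
\end{proof}

\section{Binary HOB Feedback}\label{sec:binary}

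Algorithm~\ref{alg} uses the HOB feedback only through the oracle, so it applies to binary
feedback unchanged.

\subsection{Generic Oracle}

\begin{proof}[Proof of Corollary~\ref{cor:bin}]
In the rounds $t<T_0$, place whatever bids the oracle needs, at a cost of at most $2T_0$. Run
Algorithm~\ref{alg} on the remaining rounds, with $K=\lceil\sqrt T\rceil$ and the widths
\eqref{eq:reduce}. On every trajectory $\sum_t\eps_t(b_t)^2\le8\Delta+2\xi^2T$, and
Theorem~\ref{thm:main} gives the claim.
\end{proof}

\subsection{An Oracle for i.i.d.\ HOBs}

Abstraction~\ref{abs:band} does not ask for a monotone estimate, so empirical win rates suffice.

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Let $K=\lceil T^{1/3}\rceil$ and $\lambda=\frac12\log(2(K+1)T^2)$. Let $N_t(b)$ count the rounds
before $t$ in which $b$ was bid, let $\hG_t(b)$ be the fraction of those that were won, and set
$\eps_t(b)=\min\{1,\sqrt{\lambda/N_t(b)}\}$. If $N_t(b)=0$, set $\hG_t(b)=0$ and $\eps_t(b)=1$.

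Since $M_t$ is independent of $(\Fcal_t,J_t)$, the win indicators at the successive uses of a bid
$b$ form an initial segment of an i.i.d.\ $\mathrm{Bern}(G(b))$ sequence. By Hoeffding's
inequality, the mean of the first $n$ terms of that sequence differs from $G(b)$ by more than
$\sqrt{\lambda/n}$ with probability at most $2e^{-2\lambda}$. A union bound over $b\in\Bcal$ and
$n\in[T]$ verifies Abstraction~\ref{abs:band}. Grouping the rounds by bid,
\[
\sum_{t=1}^T\eps_t(b_t)^2\le(K+1)\Big(1+\sum_{n=1}^T\frac\lambda n\Big)=O(T^{1/3}\log^2T).
\]
Now apply Theorem~\ref{thm:main}, noting that $T/K\le T^{2/3}$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:concl}

One coin flip per round reduces JVEB to recursive least squares. This gives a short common proof
of the three main upper bounds of \cite{WHZ25}, and shows that the costs of learning the value and
of learning the HOB add up rather than multiply. Randomization is essential to our argument,
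whereas the full-information policy of \cite{WHZ25} is deterministic. We do not know whether a
deterministic policy attains the additive bound when both potential outcomes are independent of
the HOB. It would also be natural to try the same rule under the constraints of \cite{HWY26}.

\appendix

\section{Proofs of Main Lemmas}\label{app:proofs}

Fix a valid round $t$. We drop the subscript $t$ where no confusion can arise.

\subsection{Proof of Lemma~\ref{lem:moments}}

By \eqref{eq:mean}, $\E_t[z]=p(1-p)\,h(c)\,(G(c)-G(a))\,\mu$. The same expression with $\hG$ in
place of $G$ equals $w\mu$. Writing $\rho=G-\hG$, we get
$\E_t[n]=p(1-p)\,h(c)\,(\rho(c)-\rho(a))\,\mu$. As $|\mu|\le1$,
\[
(\E_t[n])^2\le w\cdot p(1-p)\big(\rho(c)-\rho(a)\big)^2
=w\,\Var_t(\rho(b_t))\le w\,\E_t[\eps(b_t)^2].
\]
In particular $(\E_t[n])^2\le w$. Since $|y|\le1$, we also have $\Var_t(n)\le\E_t[z^2]\le w$.
Adding the two gives $\E_t[n^2]\le2w$. \qed

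\subsection{Proof of Lemma~\ref{lem:potential}}

Let $\bg_t=\bA_t(\bhtheta_t-\btheta_*)$. Then $\Phi_t=\bg_t^\top\bA_t^{-1}\bg_t$ and
$e=\bx^\top\bA_t^{-1}\bg_t$, and the update rule says $\bg_{t+1}=\bg_t+n\bx$. The
Sherman--Morrison formula
$\bA_{t+1}^{-1}=\bA_t^{-1}-\frac{w}{1+w\kappa}\bA_t^{-1}\bx\bx^\top\bA_t^{-1}$ gives
\[
\Phi_{t+1}-\Phi_t=2ne+\kappa n^2-\frac{w(e+\kappa n)^2}{1+w\kappa}
=\frac{2ne+\kappa n^2-we^2}{1+w\kappa}.
\]
By Lemma~\ref{lem:moments} and AM--GM, $2e\,\E_t[n]\le\frac12we^2+2\,\E_t[\eps(b_t)^2]$. Together
with $\E_t[n^2]\le2w$, this yields
\[
\E_t[\Phi_{t+1}-\Phi_t]
\le\frac{-\frac12we^2+2\,\E_t[\eps(b_t)^2]+2w\kappa}{1+w\kappa}
\stepa{\le}-\frac25we^2+2\,\E_t[S_{t+1}-S_t],
\]
where (a) uses $1\le1+w\kappa\le\frac54$, the inequality
$\frac{w\kappa}{1+w\kappa}\le\log(1+w\kappa)$, and \eqref{eq:incr}. Rearranging proves the
lemma. \qed

\subsection{Proof of Lemma~\ref{lem:decision}}

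For every $b\in\Bcal$ we have $u(b)-\hG(b)e=\hG(b)(\mu-b)+2\eps(b)$. Since the round is valid and
$|\mu-b|\le2$,
\[
u(b)-\hG(b)e-4\eps(b)\le G(b)(\mu-b)\le u(b)-\hG(b)e .
\]
Using the upper bound at $b$ and the lower bound at $b_t$,
\begin{equation}\label{eq:compare}
\br_t(b)-\br_t(b_t)\le D(b_t)-D(b)+\big(h(b_t)-h(b)\big)e+4\eps(b_t).
\end{equation}
The choice of the challenger and $p\le\frac12$ give $q(b)h(b)^2\le p\,h(c)^2\le2w$ for every
$b\in\Bcal$. Hence, by AM--GM and the definition of $q$,
\[
|h(b)e|\le\frac{\eta}{q(b)}+\frac{q(b)h(b)^2e^2}{4\eta}\le D(b)+2\eta+\frac{we^2}{2\eta}.
\]
Applying this to both $b$ and $b_t$ in \eqref{eq:compare},
\[
\br_t(b)-\br_t(b_t)\le2D(b_t)+4\eta+\frac{we^2}{\eta}+4\eps(b_t).
\]
It remains to take $\E_t$ and to note that $D(a)=0$, so that
$\E_t[D(b_t)]=q(c)D(c)\le\eta$. \qed

\end{document}
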